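# What Fairness Costs: The Exact Price of Reciprocity in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Mechanisms for federated learning (FL) have been designed for three different goals: collecting data, maximizing welfare, and *reciprocity*, which rewards each agent with her Shapley share of the value created. We determine how far a server that does not know the agents' costs can meet these goals together. A sharing rule can guarantee a fraction $r$ of every Shapley share, a fraction $w$ of the optimal welfare, and a fraction $d$ of a uniform-price data benchmark if and only if $r+w+d\le 1$. When costs are private, no protocol improves on $r+w=1$, whatever communication it uses. Measured against the best decentralized plan, full reciprocity among $n$ agents costs a welfare factor of exactly $(1+o(1))\ln n$. We also give a dominant-strategy mechanism that approaches the line $r+w=1$ when agents are small, and attains constant reciprocity and welfare for agents of any size under standard payoffs.

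## 1. Introduction

In federated learning (FL), agents use their combined data to train one model. Contributing is costly, so the server must offer incentives. Work on the data-sharing model of (Karimireddy et al., 2022) has pursued three goals. That paper maximizes the *data* collected, and (Murhekar et al., 2023) maximize *welfare*. Both mechanisms use the agents' costs. (Murhekar et al., 2025) ask for *reciprocity*: an agent should receive her Shapley share of the total accuracy. Their mechanism $\mathcal M^{\mathsf{Shap}}$ achieves this without knowing any cost.

The question behind that work is whether a reciprocal mechanism can also meet the first two goals. Its efficiency results are a Pareto property and a comparison with the game without payments. Neither bounds the distance to the optimum, and the authors leave open whether relaxing reciprocity yields provably more data. (Alkarmi et al., 2026) have since shown that interior equilibria of $\mathcal M^{\mathsf{Shap}}$ do not maximize welfare, and that a classical efficient mechanism is generally not reciprocal. These facts about two mechanisms leave the underlying question unanswered:

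*If a server that does not know the costs promises each agent a fraction $r$ of her Shapley share, how much welfare and how much data can it still guarantee?*

**Our Contributions.** We answer this question with matching bounds.

- **The frontier is a simplex.** When accuracy depends on the total sample count, reciprocity $r$, welfare $w$ and data $d$ can be guaranteed together exactly when $r+w+d\le1$ (Theorem 4.7). An optimal rule mixes the Shapley, leave-one-out and proportional rewards with weights $r,w,d$. The case $d=0$ extends to all smooth concave payoffs with diminishing returns.

- **Communication does not help when costs are private.** No protocol guarantees more than a $1-r$ fraction of the welfare, even if it knows the prior and selects its own equilibrium (Theorem 5.3). The conflict is therefore not an artifact of simple rules.

- **Full reciprocity costs $\ln n$.** $\mathcal M^{\mathsf{Shap}}$ can obtain only an $O(1/n)$ fraction of the optimal welfare. Running it on a random committee guarantees a $1/H_n$ fraction of the best decentralized plan, where $H_n=\sum_{k\le n}1/k$. This is optimal, including the leading constant (Theorem 5.4).

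- **Truthfulness is compatible with constant reciprocity and welfare.** A dominant-strategy mechanism obtains a $1-r$ fraction of the first-best welfare on every cost profile. Its reciprocity tends to $r$ as agents become small, and is at least $r/5$ for ridge payoffs, which include the usual learning curves (Theorem 5.5).

The first result also settles the open question on data gain. For every $r<1$, an $r$-reciprocal rule can collect unboundedly more data than $\mathcal M^{\mathsf{Shap}}$ (Corollary 4.5).

### 1.1. Related Work

Overproduction under output sharing is a classical problem. (Sen, 1966) corrects it for identical agents by mixing proportional and equal division. (Moulin, 2008; 2010) studies the equilibrium surplus of cost-sharing rules and the budget imbalance of efficient ones. (Bachrach et al., 2013) show that the efficiency of rules paying at least the marginal contribution can decay with $n$ when costs are linear. (Anagnostides et al., 2026) analyze cost-oblivious rules for dividing a fixed budget. (Fan et al., 2025) show that Shapley and leave-one-out prices are not truthful. To our knowledge, no earlier work determines the best efficiency compatible with a given fraction of the Shapley share.

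Several of our tools are borrowed. The potential is due to (Hart & Mas-Colell, 1989), and its strategic use appears in (Ui, 2000). That equilibria of smooth concave teams are optimal goes back to (Radner, 1962). Our welfare proof is a first-order argument in the style of (Roughgarden & Schoppmann, 2015). Our truthful mechanism adapts the potential mechanism that (Dobzinski & Ovadia, 2017) designed for cost sharing; its welfare and reciprocity guarantees are new. The private-cost lower bound uses the information-rent calculation of (Myerson, 1981), with a prior modeled on the exponential example in the money-burning theory of (Hartline & Roughgarden, 2008).

## 2. Preliminaries

**Problem formulation.** Each agent $i\in N=[n]$ contributes $s_i\in[0,\tau_i]$ samples. Let $\mathcal S=\prod_i[0,\tau_i]$. At $s\in\mathcal S$, agent $i$ obtains a payoff $a_i(s)$ and bears a cost $c_i(s_i)$. Payoffs are gains over the untrained model, so $a_i(0)=0$. The total payoff, total cost and welfare are
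$$A(s)=\sum_i a_i(s),\qquad c(s)=\sum_i c_i(s_i),\qquad W(s)=A(s)-c(s).$$
For $X\subseteq N$, the vector $s[X]$ agrees with $s$ on $X$ and is zero elsewhere. We write $s^{-i}=s[N\setminus\{i\}]$ and $z^+=\max(z,0)$.

### 2.1. Payoff and cost functions

Costs are continuous, non-decreasing and convex, with $c_i(0)=0$. We assume the following throughout.

**Assumption 2.1.** $A$ is non-decreasing, concave and continuously differentiable. It has diminishing returns: $s\le t$ implies $\nabla A(s)\ge\nabla A(t)$.

Diminishing returns is also used in the proof of Lemma D.1 of (Murhekar et al., 2025). Concavity and monotonicity alone permit no welfare guarantee. For $A=\sqrt{s_1s_2}$, the zero vector is an equilibrium of every rule with non-negative rewards and no deficit.

*Example* 1 (Ridge payoffs). Here $A(s)=\sum_e F_e(v_e\cdot s)$ is a finite sum with $v_e\ge0$. Each $F_e$ is non-decreasing, concave and continuously differentiable on $[0,\infty)$, with $F_e(0)=0$. This covers power laws with heterogeneous data weights, and the discovery and coverage models of (Blum et al., 2021).

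*Example* 2 (Pooled payoffs). A ridge payoff is *pooled* if $A(s)=F(\|s\|_1)$ with $F$ strictly concave. The average value $\rho(z)=F(z)/z$ is then strictly decreasing, and $\rho\ge F'$. We call $F$ a *learning curve* if it is also bounded and $F'$ is convex. The power law $F(z)=n\alpha(1-(1+z)^{-\beta})$ is an example. Scaling payoffs and costs together lets us normalize $\sup F=1$.

### 2.2. Equilibria

Each agent has a type $\theta_i$ from a finite set, which determines her cost function. Types follow a common prior and may be correlated. A *plan* assigns a contribution $s_i(\theta_i)$ to each type. It is a *Bayes–Nash equilibrium* (BNE) if no type can raise her conditional expected utility by changing her contribution. When every agent has one type, we have *complete information*, and a BNE is a Nash equilibrium (NE).

There are two welfare benchmarks:
$$W^*=\mathbb E\Big[\max_{s\in\mathcal S}W(s)\Big],\qquad W^\circ=\max_{\text{plans }s}\mathbb E[W(s)].$$
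The first is the first best. The second is the best that obedient agents can do when each sees only her own type. Always $W^\circ\le W^*$, with equality under complete information.

### 2.3. Shapley value

Let $X_q$ contain each agent independently with probability $q$. The Shapley share, in the form of (Owen, 1972), and its potential are
$$\varphi_i(s)=\int_0^1\mathbb E\big[A(s[X_q\cup\{i\}])-A(s[X_q\setminus\{i\}])\big]\,dq,\qquad P(s)=\int_0^1\mathbb E\big[A(s[X_q])\big]\frac{dq}{q}.\tag{1}$$
The shares sum to $A(s)$. The leave-one-out value is $m_i(s)=A(s)-A(s^{-i})$. The following facts are standard (see Appendix B).

**Lemma 2.2.** *(i) $P$ is concave and continuously differentiable, and $\varphi_i(s)=P(s)-P(s^{-i})$. (ii) $\partial_i\varphi_i\ge\partial_iA$, and $0\le m_i(s)\le\varphi_i(s)\le s_i\,\partial_iA(0)$. (iii) $P\ge A$.*

## 3. Mechanisms and Metrics

**Definition 3.1** (Sharing rule). A sharing rule specifies payments $p_i(s)$ that do not depend on the costs or the prior. Agent $i$ has *reward* $x_i(s)=a_i(s)+p_i(s)$ and utility $u_i=x_i-c_i$. The rule is *weakly budget-balanced* if $\sum_ix_i\le A$, and *budget-balanced* if equality holds.

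These are the cost-agnostic mechanisms of (Murhekar et al., 2025), and $\mathcal M^{\mathsf{Shap}}$ is the rule $x_i=\varphi_i$. As there, *individual rationality* means non-negative utility at equilibrium.

*Example* 3. Take a learning curve with $\sup F=1$ and $n\ge2$ agents, each with unit cost $\gamma=F'(0)/2$ and $\tau_i=1/\gamma$. Then $W^*$ is a positive constant independent of $n$. The unique NE of $\mathcal M^{\mathsf{Shap}}$ has welfare at most $2/n$ (see Appendix C).

### 3.1. Metrics to evaluate sharing rules

**Definition 3.2** (Reciprocity). A rule is *$r$-reciprocal* if $x_i(s)\ge r\varphi_i(s)$ for all $i$ and $s$.

(Murhekar et al., 2025) impose this inequality only at equilibria. For regular rules, including ours, the two requirements agree.

**Lemma 3.3.** *Suppose each $x_i$ is non-decreasing and Lipschitz in $s_i$. Then the rule is $r$-reciprocal if and only if $x_i\ge r\varphi_i$ holds for all $i$ at every NE of every cost profile.*

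We measure data in pooled instances, where samples are interchangeable, under complete information.

**Definition 3.4** (Data benchmark). A vector $t\in\mathcal S\setminus\{0\}$ is *affordable* if the left derivative of $c_i$ at $t_i$ is at most $A(t)/\|t\|_1$ whenever $t_i>0$. Let
$$D^*=\sup\{\|t\|_1-\|t\|_\infty:\ t\text{ is affordable or zero}\}.$$

Thus $D^*$ is the data that an informed server could buy by spending the model's entire value at one price per sample. We omit the largest seller to discount monopolies, in the spirit of competitive auctions (Goldberg et al., 2006). For identical linear costs and capacities, $D^*$ is $1-1/n$ times the most data in *any* individually rational outcome without a deficit.

**Definition 3.5.** A triple $(r,w,d)\in[0,1]^3$ is *achievable* if some weakly budget-balanced, $r$-reciprocal sharing rule has the following property. In every pooled instance with complete information, an NE exists, and every NE $s$ satisfies $W(s)\ge wW^*$ and $\|s\|_1\ge dD^*$.

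## 4. $\mathcal M^{r,w,d}$: An Optimal Sharing Rule

Let $\pi_i(s)=s_iA(s)/\|s\|_1$ be the proportional share, with $\pi_i(0)=0$.

**Definition 4.1.** For $r,w,d\ge0$ with $r+w+d=1$, the rule $\mathcal M^{r,w,d}$ has rewards
$$x_i=r\,\varphi_i+w\,m_i+d\,\pi_i.$$
We allow $d>0$ only for pooled payoffs.

Proofs for this section are in Appendix C.

### 4.1. Equilibria of $\mathcal M^{r,w,d}$

**Lemma 4.2.** *$\mathcal M^{r,w,d}$ admits a BNE and is $r$-reciprocal, individually rational and weakly budget-balanced. It is budget-balanced if $w=0$. If $d=0$, its equilibria are exactly the plans maximizing $\mathbb E[\Phi_r-c]$, where $\Phi_r=rP+(1-r)A$.*

For $w>0$ the server may retain a surplus, which $W$ counts. Proposition 5.6 returns it to the agents at a vanishing loss.

### 4.2. Efficiency properties of $\mathcal M^{r,w,d}$

**Theorem 4.3.** *For every prior, every BNE $s$ of $\mathcal M^{r,w,d}$ satisfies $\mathbb E[W(s)]\ge wW^\circ$.*

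*Proof Sketch.* One quantity $\Delta$ measures how much the Shapley and proportional shares overpay at the margin. The welfare lost is at most $(1-w)\Delta$, and the welfare retained is at least $w\Delta$.

**Theorem 4.4.** *In a pooled instance with complete information, every NE $s$ of $\mathcal M^{r,w,d}$ satisfies $\|s\|_1\ge dD^*$.*

**Corollary 4.5.** *Let $n\ge2$ agents have payoff $\alpha(1-(1+\|s\|_1)^{-\beta})$ with $\beta\in(0,1]$, unit cost $\gamma$, and a common capacity of at least $\alpha/(2\gamma)$. If $(1+n\alpha/(2\gamma))^\beta\ge2$, then every NE of $\mathcal M^{r,0,1-r}$ collects at least*
$$\frac{1-r}{8}\Big(\frac{2\alpha}{\gamma}\Big)^{\beta/(1+\beta)}$$
*times as much data as the NE of $\mathcal M^{\mathsf{Shap}}$.*

### 4.3. Optimality of $\mathcal M^{r,w,d}$

**Theorem 4.6.** *Fix a learning curve, $r\in[0,1]$ and $\varepsilon\in(0,1/5)$. There is a complete-information instance with this curve and linear costs in which every NE $s$ of every weakly budget-balanced, $r$-reciprocal rule satisfies*
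$$\frac{W(s)}{W^*}+\frac{\|s\|_1}{D^*}\le\frac{1-r+5\varepsilon}{1-2\varepsilon}.$$

*Proof Sketch.* A few cheap agents face a crowd of expensive ones. The promised Shapley shares attract the crowd until it has spent an $r$ fraction of the model's value on a negligible amount of data. The remaining value can be kept as welfare or spent on cheap data.

Combining Lemma 4.2 with Theorems 4.3, 4.4 and 4.6 gives the frontier.

**Theorem 4.7.** *A triple $(r,w,d)$ is achievable if and only if $r+w+d\le1$.*

**Implications.** In the worst case, the three goals trade at a rate of one to one. A fully reciprocal rule can have vanishing welfare and data ratios in the same instance. A server that guarantees half of each Shapley share can also guarantee half of the optimal welfare, for any number of agents and any convex costs.

## 5. Private Costs and General Protocols

A server that knew the costs could request a welfare maximizer and reward Shapley shares. This is individually rational, since $\varphi_i\ge m_i\ge c_i$ at a maximizer. One might hope to recover this outcome by asking agents about their costs. We show that this is impossible. Proofs are in Appendix D.

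**Definition 5.1** (Protocol). A protocol is any game, together with a possibly mixed BNE, whose outcome is a vector $s\in\mathcal S$ and integrable rewards $x$. It may use any messages, rounds and randomization, and may depend on the prior. It is *$r$-admissible* if
$$\mathbb E\Big[\sum_ix_i\Big]\le\mathbb E[A(s)]\quad\text{and}\quad\mathbb E[x_i\mid\theta_i]\ge r\,\mathbb E[\varphi_i(s)\mid\theta_i]\ \text{ for all }i,\theta_i.$$
Let $\omega(r,n)$ be the infimum, over $n$-agent instances with $W^\circ>0$, of the supremum of $\mathbb E[W]/W^\circ$ over $r$-admissible protocols.

These requirements are weak, which strengthens the impossibility. Our own mechanisms ignore the prior and meet their budget and reciprocity guarantees in every realization.

### 5.1. Full reciprocity by lottery

The mechanism $\mathcal M^{\mathsf{Lot}}$ draws $k\in[n]$ with probability $1/(kH_n)$ and announces a uniformly random committee of size $k$. Only its members may contribute. The rewards are $x_i=\varphi_i(s)$.

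**Theorem 5.2.** *$\mathcal M^{\mathsf{Lot}}$ is budget-balanced, individually rational and fully reciprocal. For every prior and every choice of BNE in each committee, $\mathbb E[W]\ge W^\circ/H_n$.*

### 5.2. A bound for all protocols

**Theorem 5.3.** *Let $F$ be non-decreasing, concave and continuously differentiable, with $F(0)=0$ and units chosen so that $\sup F=F'(0)=1$. Fix $b,B>0$. For large $n$ there are instances with $A=F(\|s\|_1)$, i.i.d. linear costs and capacities $B/\ln n$ such that*
$$W^\circ\ge F(B)-e^{-b}B-o(1),$$
*while every $r$-admissible protocol satisfies*
$$\mathbb E[W]\le(1+o(1))\Big(1-r+\frac b{\ln n}\Big).$$
*The instances and the $o(1)$ terms do not depend on $r$.*

**Theorem 5.4.** *For $r\in[0,1]$ and $n\ge2$, we have $\omega(r,n)\ge\max\{1-r,\,1/H_n\}$, and $\omega(r,n)=\Theta(1-r+1/\ln n)$ with absolute constants. Moreover,*
$$\lim_{n\to\infty}\omega(r,n)=1-r\qquad\text{and}\qquad\omega(1,n)=\frac{1+o(1)}{\ln n}.$$

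**Implications.** Auctions, rationing and negotiation cannot improve the worst-case guarantee of $\mathcal M^{r,1-r,0}$. The impossibility holds for every learning curve and does not assume individual rationality. It applies to $W^*$ as well, since $W^*\ge W^\circ$.

### 5.3. Dominant strategies and the first best

In the mechanism $\mathcal M^{\mathsf{Pot}}_r$, agents report cost functions $\hat c_i$. Let $V(X)$ be the maximum of $\Phi_r-\hat c$ over vectors supported on $X$. The server requests a vector $s$ attaining $V(N)$ and sets
$$x_i=\hat c_i(s_i)+V(N)-V(N\setminus\{i\}).$$

Let $\kappa\in[0,1]$ be the largest number with $s_i\partial_iA(s)\ge\kappa\,m_i(s)$ for all $i$ and $s$. It is close to $1$ when no agent's data changes her own marginal value by much.

**Theorem 5.5.** *In $\mathcal M^{\mathsf{Pot}}_r$, truthful reporting is a dominant strategy. On every cost profile, the mechanism is individually rational and weakly budget-balanced, and*
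$$W(s)\ge(1-r)\max_{t\in\mathcal S}W(t),\qquad \kappa r\,\varphi_i(s)\le x_i\le\varphi_i(s).$$
*For ridge payoffs, also $x_i\ge\frac r5\varphi_i(s)$.*

**Implications.** For the power law $F(z)=1-(1+z/\beta)^{-\beta}$ with capacities $\tau$, we have $\kappa\ge(1+\tau/\beta)^{-1-\beta}$. This tends to $1$ in the instances of Theorem 5.3. In the limit of small agents, the line $r+w=1$ is therefore the exact frontier against the first best, for Bayesian and dominant-strategy mechanisms alike.

### 5.4. Exact budget balance

The surplus can be returned using a device of (Faltings, 2005).

**Proposition 5.6.** *Let $n\ge2$. Exclude a uniformly random agent in advance, run $\mathcal M^{r,w,d}$ or $\mathcal M^{\mathsf{Pot}}_r$ on the others, and give the excluded agent the rest of $A(s)$ as her reward. The result is budget-balanced and keeps the same incentive and reciprocity guarantees. In expectation, its welfare guarantee is multiplied by $1-1/n$, and the data guarantee of $\mathcal M^{r,w,d}$ by $1-2/n$.*

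## A. Discussion and Conclusion

A Shapley share pays an agent for value that she would have added to smaller federations. Agents compete for this reward by supplying redundant data. Our results show that, in the worst case, the whole fraction of value promised in this way is lost, and that nothing more need be lost.

Two questions remain. We determine the data coordinate for sharing rules with pooled payoffs and complete information; the three-way frontier for general randomized protocols may be larger. Also, for large agents with private costs, our exact bounds use $W^\circ$. We do not know whether reciprocity $r$ and welfare $(1-r)W^*$ are always attainable together.

## B. Proofs from Sections 2 and 3

*Proof of Lemma 2.2.* (i) Since $A(0)=0$, the function $P$ is a finite positive combination of the functions $A(s[X])$ with $X\ne\emptyset$. It is therefore concave and continuously differentiable. In $P(s)-P(s^{-i})$, only the event $i\in X_q$ contributes. This event has probability $q$, so (1) gives $\varphi_i(s)$.

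(ii) We have $\partial_i\varphi_i(s)=\int_0^1\mathbb E[\partial_iA(s[X_q\cup\{i\}])]\,dq$. By diminishing returns, this lies between $\partial_iA(s)\ge0$ and $\partial_iA(0)$. Integrating in $s_i$ gives the remaining inequalities.

(iii) Let $\delta_i=A(s[\{1,\dots,i\}])-A(s[\{1,\dots,i-1\}])$. Adding the members of $X$ in increasing order shows that $A(s[X])\ge\sum_{i\in X}\delta_i$. Hence $\mathbb E[A(s[X_q])]\ge qA(s)$. $\square$

*Proof of Lemma 3.3.* Fix $s$, and let $L$ be the Lipschitz constant. Under the costs $c_i(y)=L(y-s_i)^+$, no agent gains by lowering or raising her contribution. So every $s$ is an NE of some cost profile. $\square$

## C. Proofs from Section 4

We first record the properties of the proportional share for pooled payoffs. It is continuous, since $0\le\pi_i\le A$. For $S=\|s\|_1>0$,
$$\partial_i\pi_i(s)=\frac{s_i}S\,F'(S)+\Big(1-\frac{s_i}S\Big)\rho(S),\tag{2}$$
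and $\partial_i\pi_i(0)=F'(0)$. Thus $\partial_i\pi_i\ge\partial_iA$. As $s_i$ grows, both $F'(S)$ and $\rho(S)$ fall, and the weight on the larger of them does not rise. So $\pi_i$ is concave in $s_i$.

Next, write $g_i=\partial_ix_i$. Let $s$ be a BNE and $t$ any plan. If a type moves from $s_i$ to $s_i+\lambda(t_i-s_i)$, her cost rises by at most $\lambda(c_i(t_i)-c_i(s_i))$. She does not gain from this move. Dividing by $\lambda$, letting $\lambda\downarrow0$ and averaging over types gives
$$\mathbb E[g_i(s)(t_i-s_i)]\le\mathbb E[c_i(t_i)-c_i(s_i)]\qquad\text{for each }i.\tag{3}$$

*Proof of Lemma 4.2.* Treat each type as a player. Strategy sets are compact intervals, and utilities are continuous and concave in the player's own action. Every such game has a pure equilibrium (Rosen, 1965).

Reciprocity holds because $m_i,\pi_i\ge0$. Contributing nothing yields utility zero, which gives individual rationality. The budget claims follow from $\sum_i\varphi_i=\sum_i\pi_i=A$ and $m_i\le\varphi_i$.

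If $d=0$, then $x_i(s)=\Phi_r(s)-\Phi_r(s^{-i})$, so every maximizer of $\mathbb E[\Phi_r-c]$ is a BNE. Conversely, $g=\nabla\Phi_r$. For a BNE $s$ and any plan $t$, concavity and (3) give $\mathbb E[\Phi_r(t)-\Phi_r(s)]\le\mathbb E[c(t)-c(s)]$. $\square$

*Proof of Theorem 4.3.* Write $x_i=(1-w)z_i+wm_i$, where $z$ is a convex combination of $\varphi$ and $\pi$ (take $z=\varphi$ if $w=1$). Each $z_i$ is concave in $s_i$ and vanishes at $s_i=0$. Therefore
$$\sum_is_i\,\partial_iz_i(s)\le\sum_iz_i(s)=A(s).$$
Let $e_i=\partial_iz_i(s)-\partial_iA(s)\ge0$ and $\Delta=\mathbb E[e\cdot s]$. The marginal reward has two expressions:
$$g_i=\partial_iz_i-we_i=\partial_iA+(1-w)e_i.$$

Use the first in (3) with $t=0$. This gives $\mathbb E[c(s)]\le\mathbb E[g\cdot s]\le\mathbb E[A(s)]-w\Delta$, that is,
$$\mathbb E[W(s)]\ge w\Delta.$$
Use the second with an optimal plan $t$. By (3), the concavity of $A$, and $e\cdot t\ge0$,
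$$W^\circ-\mathbb E[W(s)]\le\mathbb E[(\nabla A(s)-g)\cdot(t-s)]=(1-w)\,\mathbb E[e\cdot(s-t)]\le(1-w)\Delta.$$
Hence $wW^\circ\le w\,\mathbb E[W(s)]+(1-w)w\Delta\le\mathbb E[W(s)]$. $\square$

*Proof of Theorem 4.4.* Let $t$ be affordable. Put $D=\|t\|_1$, $S=\|s\|_1$ and $\lambda=d(1-\|t\|_\infty/D)$. Suppose that $S<\lambda D$. We find an agent with $s_i<t_i$ and $g_i(s)>\rho(D)$. The right derivative of her cost at $s_i$ is at most $\rho(D)$, by convexity and affordability. She therefore gains by contributing more, a contradiction.

If $S=0$, any agent with $t_i>0$ works, because $g_i(0)=F'(0)>\rho(D)$.

If $S>0$, some agent with $t_i>0$ has $s_i/S\le t_i/D$. For this agent $s_i<t_i$ and $d(1-s_i/S)\ge\lambda$. Lemma 2.2(ii) and (2) give
$$g_i(s)\ge(1-\lambda)F'(S)+\lambda\rho(S)\ge\rho(S/\lambda)>\rho(D).$$
The middle step is the tangent bound $F(S/\lambda)\le F(S)+F'(S)(S/\lambda-S)$, divided by $S/\lambda$. $\square$

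*Proof of Corollary 4.5 and Example 3.* For pooled payoffs, $P$ is strictly concave, because its singleton terms form a positive multiple of $\sum_iF(s_i)$. By Lemma 4.2, the NE of $\mathcal M^{\mathsf{Shap}}$ is unique. In both instances it is therefore symmetric, say $s_i=y$. There
$$\partial_i\varphi_i=\frac1n\sum_{k=1}^nF'(ky).$$

In the corollary, either $y=0$ or
$$\gamma\le\partial_i\varphi_i\le\alpha\beta\sum_{k\ge1}(ky)^{-1-\beta}\le2\alpha y^{-1-\beta}.$$
So $\mathcal M^{\mathsf{Shap}}$ collects at most $n(2\alpha/\gamma)^{1/(1+\beta)}$ samples. The vector $t_i=\alpha/(2\gamma)$ is affordable, since $A(t)\ge n\alpha/2$. By Theorem 4.4, our rule collects at least $(1-r)(n-1)\alpha/(2\gamma)$ samples. Divide and use $n-1\ge n/2$.

In the example, $W(s)\ge0$ gives $ny\le1/\gamma$. Thus $y<\tau_i$, and so $\gamma\ge\partial_i\varphi_i$. Then
$$W(s)=F(ny)-n\gamma y\le y\sum_{k=1}^n\big(F'((k-1)y)-F'(ky)\big)\le yF'(0)\le\frac2n.\qquad\square$$

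*Proof of Theorem 4.6.* Normalize $\sup F=1$. Choose $0<y<B$ with $F(y)\le\varepsilon$ and $F(B)\ge1-\varepsilon$. Let $k=\lceil1/\varepsilon\rceil$ and $\bar Z=kB/\varepsilon$. If $r>0$, let $\gamma=(1-4\varepsilon)r/\bar Z$ and choose an integer $M>\bar Z/(\varepsilon ry)$. If $r=0$, let $\gamma=1/\bar Z$ and $M=1$. In both cases $\gamma\le1/B$.

There are $M$ *expensive* agents with unit cost $\gamma$, and $k$ *cheap* agents with unit cost $\gamma'=\varepsilon\gamma$. All capacities equal $1/\gamma'\ge B$. Let $s$ be an NE, and let $Z$ be the total contribution of the expensive agents. Every utility is non-negative, because an agent may contribute nothing. The utilities sum to at most $W(s)\le1$.

*Step 1: $\gamma Z\ge(1-4\varepsilon)r$.* This is trivial for $r=0$. Otherwise it says that $Z\ge\bar Z$, so suppose $Z<\bar Z$. Some expensive agent $j$ has utility at most $1/M$. Consider her deviation to $y$.

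For $q\le\varepsilon/k$, the set $X_q$ contains no cheap agent with probability at least $1-\varepsilon$. Independently of this event, the other expensive agents in $X_q$ contribute an amount $Z_q$ of mean at most $q\bar Z$. On this event, $j$ adds $F(y+Z_q)-F(Z_q)\ge yF'(y+Z_q)$. Since $F'$ is convex and decreasing, Jensen's inequality and (1) give
$$\varphi_j(y,s_{-j})\ge(1-\varepsilon)\,y\int_0^{\varepsilon/k}F'(y+q\bar Z)\,dq=(1-\varepsilon)\,y\,\frac{F(y+B)-F(y)}{\bar Z}\ge\frac{(1-3\varepsilon)y}{\bar Z}.$$
The deviation yields utility at least $r(1-3\varepsilon)y/\bar Z-\gamma y=\varepsilon ry/\bar Z>1/M$. This is a contradiction.

*Step 2: accounting.* The total cost is $\gamma'\|s\|_1+(1-\varepsilon)\gamma Z$, and $A(s)\le1$. By Step 1,
$$W(s)+\gamma'\|s\|_1\le1-r+5\varepsilon.\tag{4}$$
One cheap agent contributing $B$ shows that $W^*\ge1-2\varepsilon$. Next, spread $(1-\varepsilon)/\gamma'\ge B$ samples equally over the cheap agents. This vector is affordable, so
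$$D^*\ge(1-1/k)(1-\varepsilon)/\gamma'\ge(1-2\varepsilon)/\gamma'.$$
These two bounds, together with (4) and $W(s)\ge0$, prove the theorem. $\square$

*Proof of Theorem 4.7.* If $r+w+d\le1$, use $\mathcal M^{1-w-d,w,d}$. For the converse, let $\varepsilon\to0$ in Theorem 4.6. $\square$

## D. Proofs from Section 5

*Proof of Theorem 5.2.* Agents outside the committee have $\varphi_i=0$. Lemma 4.2 applies within each committee and gives existence of a BNE and the first three properties.

For $X\subseteq N$, let $V(X)$ be the maximum of $\mathbb E[P-c]$ over plans supported on $X$. By Lemma 4.2, any BNE $s$ of committee $X$ attains $V(X)$. For $i\in X$,
$$\mathbb E[\varphi_i(s)-c_i(s_i)]=V(X)-\mathbb E[P(s^{-i})-c(s^{-i})]\ge V(X)-V(X\setminus\{i\}).$$
The left sides sum to $\mathbb E[W(s)]$. Let $V_k$ be the average of $V$ over sets of size $k$, so that $V_0=0$. A random committee of size $k$ has expected welfare at least $k(V_k-V_{k-1})$. Therefore
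$$\mathbb E[W]\ge\sum_{k=1}^n\frac{k(V_k-V_{k-1})}{kH_n}=\frac{V(N)}{H_n}\ge\frac{W^\circ}{H_n},$$
where the last step uses $P\ge A$. $\square$

*Proof of Theorem 5.3.* Set
$$L=\ln n,\quad\eta=1/L,\quad J=\lceil L^2\rceil,\quad\xi=(L^2/n)^{1/J},\quad h=e^{b/J}-1.$$
The types are $0,1,\dots,J+1$, and type $j$ has unit cost $\gamma_j=(1+h)^{-j}$. Types are independent, with
$$G_j:=\Pr[\theta_i\ge j]=\eta\,\xi^{j-1}\qquad(1\le j\le J+1).$$
Let $\mu_j=\Pr[\theta_i=j]$. Then $\mu_j\ge(1-\xi)G_j$ for $j\ge1$. Since $1-\xi\sim L/J$ and $h\sim b/J$,
$$\nu:=\frac h{1-\xi}=(1+o(1))\frac bL.$$

*The benchmark.* Type $J+1$ has probability $L/n$ and unit cost at most $e^{-b}$. Let this type contribute its capacity $B/L$, and let all others contribute nothing. The number of contributors is binomial with mean $L\to\infty$. So the total contribution has mean $B$ and tends to $B$ in probability. As $F$ is bounded and continuous, $W^\circ\ge F(B)-e^{-b}B-o(1)$.

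*Information rents.* Fix a protocol and an agent $i$. Let $y_j$ and $U_j$ be her expected contribution and utility given type $j$. By independence, type $j'$ obtains $U_j+(\gamma_j-\gamma_{j'})y_j$ by playing the strategy of type $j$. The equilibrium conditions thus imply
$$U_j\ge U_0\qquad\text{and}\qquad U_j-U_{j-1}\le h\gamma_jy_j\qquad(j\ge1).$$
The first inequality gives $U_0\le\mathbb E[u_i]$. The second gives
$$\sum_{j\ge1}\mu_j(U_j-U_0)\le\sum_{j\ge1}G_j\,h\gamma_jy_j\le\nu\,\mathbb E[c_i].\tag{5}$$

*Reciprocity.* For $j\ge1$, admissibility gives $r\,\mathbb E[\varphi_i\mid\theta_i=j]\le U_j+\gamma_jy_j$. For type $0$ we instead use Lemma 2.2(ii), which gives $r\varphi_i\le s_i=\gamma_0s_i$. Averaging over types and applying (5),
$$r\,\mathbb E[\varphi_i]\le\mathbb E[c_i]+\sum_{j\ge1}\mu_jU_j\le(1+\nu)\,\mathbb E[c_i]+\eta\,\mathbb E[u_i].$$
Sum over agents. The budget constraint gives $\sum_i\mathbb E[u_i]\le\mathbb E[W]$, so
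$$r\,\mathbb E[A]\le(1+\nu)\big(\mathbb E[A]-\mathbb E[W]\big)+\eta\,\mathbb E[W].$$
Since $\mathbb E[A]\le1$, we obtain
$$\mathbb E[W]\le\frac{1-r+\nu}{1+\nu-\eta}\le(1+o(1))\Big(1-r+\frac bL\Big).\qquad\square$$

*Proof of Theorem 5.4.* The lower bound follows from Theorems 4.3 and 5.2. For the upper bounds we apply Theorem 5.3 twice, with $\varepsilon\in(0,1)$.

First take any learning curve, and choose $B$ and $b$ with $F(B)-e^{-b}B\ge1-\varepsilon$. Then
$$\omega(r,n)\le\frac{1+o(1)}{1-\varepsilon}\Big(1-r+\frac b{\ln n}\Big).$$
Fixing $\varepsilon=1/2$ gives the uniform bound, since $\omega\le1$ for complete-information instances covers the finitely many small $n$. Letting $n\to\infty$ and then $\varepsilon\to0$ gives the limit.

Second, take $F$ with $F(z)=z$ on $[0,1-\varepsilon]$, extended smoothly and concavely with supremum $1$. Let $B=1-\varepsilon$ and $b=\varepsilon$. Then
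$$\limsup_{n\to\infty}\ \omega(1,n)\ln n\le\frac{\varepsilon}{(1-\varepsilon)(1-e^{-\varepsilon})},$$
which tends to $1$ as $\varepsilon\to0$. $\square$

*Proof of Theorem 5.5.* Agent $i$'s utility is
$$\Phi_r(s)-c_i(s_i)-\sum_{j\ne i}\hat c_j(s_j)-V(N\setminus\{i\}).$$
The last term does not depend on her report, and a truthful report makes the server maximize the rest. So truthfulness is dominant. It yields utility $V(N)-V(N\setminus\{i\})\ge0$. Assume truthful reports from now on.

The vector $s^{-i}$ is feasible for $V(N\setminus\{i\})$. Hence $x_i\le\Phi_r(s)-\Phi_r(s^{-i})\le\varphi_i(s)$, which gives weak budget balance. By Lemma 4.2, $s$ is an NE of $\mathcal M^{r,1-r,0}$ for the realized costs. Theorem 4.3 then gives the welfare bound.

*Lower bound on the reward.* Fix $i$, and let $t$ attain $V(N\setminus\{i\})$, so $t_i=0$. Define the linear functional
$$\Lambda(\Psi)=\Psi(s)-\Psi(t)+\sum_{j\ne i}\partial_j\Psi(s)(t_j-s_j).$$
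Applying (3) to each $j\ne i$ gives
$$x_i=\Phi_r(s)-\Phi_r(t)+\sum_{j\ne i}\big(c_j(t_j)-c_j(s_j)\big)\ge\Lambda(\Phi_r).$$
For concave $\Psi$, the tangent bound at $s$ gives $\Lambda(\Psi)\ge s_i\partial_i\Psi(s)$. In particular $\Lambda(A)\ge0$, so $x_i\ge r\Lambda(P)$. Applying the definition of $\kappa$ to each coalition in (1) gives
$$\Lambda(P)\ge s_i\,\partial_i\varphi_i(s)\ge\kappa\,\varphi_i(s).$$

*Ridge payoffs.* It remains to show that $\Lambda(P)\ge\varphi_i(s)/5$. We prove this for arbitrary fixed $s,t$ with $t_i=0$. Both sides are then linear in $A$, so we may take $A(s)=F(v\cdot s)$. Put
$$\ell=v_is_i,\qquad\sigma_q=\sum_{j\in X_q\setminus\{i\}}v_js_j,\qquad\zeta_q=\sum_{j\in X_q\setminus\{i\}}v_jt_j.$$
Conditioning on whether $i\in X_q$ in (1) gives
$$\Lambda(P)=\int_0^1\Big(\mathbb E[T_\ell]+\frac{1-q}q\,\mathbb E[T_0]\Big)dq,\tag{6}$$
where
$$T_y=F(y+\sigma_q)+F'(y+\sigma_q)(\zeta_q-\sigma_q)-F(\zeta_q).$$

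All arguments lie in a bounded interval $[0,R]$. There, the pair $(F(z),F'(z))$ is a positive mixture of the pairs $(\min(z,\lambda),\mathbf 1[z<\lambda])$. The mixing measure is $-dF'$ on $(0,R]$, plus an atom of mass $F'(R)$ at $R+1$. By linearity and rescaling, it suffices to treat the pair with $\lambda=1$.

Let $\bar\ell=\min(\ell,1)$. If $\ell+\sigma_q<1$, then $T_\ell\ge\ell$. Otherwise $T_\ell=(1-\zeta_q)^+$. Also $T_0\ge0$, with $T_0=(\zeta_q-1)^+$ when $\sigma_q<1$. Define
$$f_1(q)=\mathbb E[(1-\zeta_q)^+],\qquad f_2(q)=\mathbb E\big[\mathbf 1[\sigma_q<1](\zeta_q-1)^+\big],\qquad f_3(q)=\Pr[\sigma_q<1].$$
Then (6) and (1) give
$$\Lambda(P)\ge\bar\ell\int_0^1\Big(f_1+\frac{1-q}q f_2\Big)dq,\qquad\varphi_i(s)\le\bar\ell\int_0^1f_3\,dq.\tag{7}$$

We can generate $X_{q/2}$ by keeping each member of $X_q$ with probability $1/2$. By Jensen's inequality conditional on $X_q$,
$$f_1(q/2)\ge\mathbb E[(1-\zeta_q/2)^+]\ge\mathbb E\big[\mathbf 1[\sigma_q<1](1-\zeta_q/2)\big]\ge\tfrac12\big(f_3(q)-f_2(q)\big).$$
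Consequently
$$\int_0^1f_1\,dq\ge\frac12\int_0^{4/5}f_1(q/2)\,dq\ge\frac14\int_0^{4/5}(f_3-f_2)\,dq.$$
For $q\le4/5$ we have $(1-q)/q\ge1/4$, so the $f_2$ term in (7) covers the subtracted term. Finally, $f_3$ is non-increasing, and therefore
$$\Lambda(P)\ge\frac{\bar\ell}4\int_0^{4/5}f_3\,dq\ge\frac{\bar\ell}5\int_0^1f_3\,dq\ge\frac{\varphi_i(s)}5.\qquad\square$$

*Proof of Proposition 5.6.* The excluded agent $k$ takes no action and has Shapley share zero. Her reward is non-negative by weak budget balance. Removing an agent who contributes nothing leaves the other Shapley shares unchanged. So it remains only to compare the benchmarks with and without $k$.

For any vector $t$,
$$\sum_kW(t^{-k})=(n-1)W(t)+A(t)-\sum_km_k(t)\ge(n-1)W(t).$$
Applying this to an optimal vector or plan gives the welfare claim.

For data, let $t$ be affordable and put $\delta=\|t\|_1-\|t\|_\infty$. Each $t^{-k}$ is affordable or zero, since $\rho$ is decreasing. Fix one largest coordinate. Deleting it lowers $\delta$ by at most $\delta$. Deleting any other coordinate $k$ lowers $\delta$ by $t_k$, and these losses sum to $\delta$. The average loss is therefore at most $2\delta/n$. $\square$
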